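\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{openproblem}{Open Problem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Memory Needed to Test Noisy $k$-XOR in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known efficient tests for noisy $k$-XOR at low noise find a short cycle among the equations. We ask how much a test must remember if it sees its $m=n^\beta$ equations only once. Let $1<\beta<k/2$ and write $\beta=\delta+(k-1)(1-\delta)$, so that $n^{\delta}$ is the cycle length reached in \cite{Ban}. We show the following. I. Cycles of this length can be found in one pass with $\tilde O(n^{\delta+(1-\delta)/k})$ bits. II. Every one-pass test needs $\Omega(n^\delta)$ bits, even with no noise and unlimited time. III. The exponent $\delta+(1-\delta)/k$ is optimal for all algorithms that output a cycle, of any length, and for all tests that store parities of the labels. Both lower bounds are unconditional, and both allow Gaussian elimination.
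\end{abstract}

\begin{figure}[H]
\centering
\begin{tikzpicture}[x=12cm,y=7cm,font=\small]
\fill[black!10] (1,.42)--(1,1)--(1.5,.5)--(1.5,.42)--cycle;
\fill[red!10] (1,1)--(1.5,.667)--(1.5,.5)--cycle;
\draw[->] (1,.42)--(1.56,.42) node[right]{$\beta$};
\draw[->] (1,.42)--(1,1.07) node[above]{memory exponent};
\draw[dashed] (1,1)--(1.5,1) node[right]{Algorithm IV of \cite{Ban}};
\draw[dashed] (1,1)--(1.5,.75) node[right]{Algorithm III of \cite{Ban}};
\draw[red,very thick] (1,1)--(1.5,.667) node[right]{Theorems 1 and 3};
\draw[very thick] (1,1)--(1.5,.5) node[right]{Theorem 2};
\draw[dotted,thick] (1,.667)--(1.5,.5);
\node[below] at (1,.42) {$1$}; \node[below] at (1.5,.42) {$k/2$};
\node[left] at (1,1) {$1$}; \node[left] at (1,.5) {$1/2$};
\end{tikzpicture}
\caption{Memory versus samples, drawn for $k=3$. No one-pass test works in the gray region. Cycle finders and linear testers also fail in the red region. The dotted line is the routine lower bound $n/m^{1/k}$.}
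\end{figure}

\section{Introduction}

In noisy $k$-XOR one must decide whether random $k$-sparse equations over $\F$ have a planted near-solution. Bangachev \cite{Ban} describes four efficient tests. Each finds a \emph{cycle}, a nonempty set of rows that sum to zero, and adds up its labels. A cycle of length $n^{\delta}$ tolerates noise of about $n^{-\delta}$.

Two of these tests work for $1<\beta<k/2$ and $\delta<1$. Algorithm III, from \cite{DJ,CSZ}, needs $\beta>\delta+k(1-\delta)$ and keeps only about $n^\delta$ rows. Algorithm IV, which extends \cite{AF}, needs just $\beta>\delta+(k-1)(1-\delta)$, but keeps more than $n$ rows. This suggests a question: \emph{must the saving in samples be paid for in memory?} Unlike the corresponding question about time, it can be studied without hardness assumptions.

Throughout, $k\ge3$ and $\beta\in(1,k)$ are fixed, logarithms are natural, and we identify a vector with its support.

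\begin{problem}[One-Pass Testing]
The rows $a_1,\dots,a_m\in\F^n$, where $m=n^\beta$, are independent uniform vectors of weight $k$. Under $\mathsf H_0$ the labels $y_t$ are independent uniform bits. Under $\mathsf H_1$ we have $y_t=\langle a_t,x\rangle+\mathsf{Bern}(\eta)$ with independent noise and a uniform $x\in\F^n$. A \emph{tester with $S$ bits} has states $M_t\in\F^S$, where $M_t$ is an arbitrary function of $(t,M_{t-1},a_t,y_t)$. It accepts or rejects based on $M_m$. Its \emph{advantage} is the absolute difference between its acceptance probabilities under $\mathsf H_0$ and $\mathsf H_1$.
\end{problem}

Algorithms may use a public random string, which we fix in the lower bounds. Our lower bounds for testers even grant \emph{free rows}: the updates and the decision may depend on all rows seen so far, so that only memory of the labels is charged.

There are two natural ways to formalize the cycle attack in this setting.
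\begin{itemize}
\item A \emph{cycle finder} reads the rows with $S$ bits of memory in total. Its final state must determine the rows of a cycle.
\item A \emph{linear tester} has free rows, and $M_t$ is an $\F$-linear function of $(M_{t-1},y_t)$, chosen arbitrarily from $a_1,\dots,a_t$. Its final decision is unrestricted.
\end{itemize}
A linear tester can add equations and discard the summands, so it can use cycles that it never holds in memory. All four algorithms in \cite{Ban} are linear testers.

Our results are stated in terms of two quantities,
\[
L=\max\Big\{1,\ n\,(n/m)^{1/(k-2)}\Big\},\qquad S^*=n\,(L/m)^{1/k}.
\]
If $\beta=\delta+(k-1)(1-\delta)$ with $0<\delta<1$, then $L=n^\delta$, $S^*=n^{\delta+(1-\delta)/k}$, and
\begin{equation}\label{eq:scales}
m(L/n)^{k-1}=L=m(S^*/n)^k.
\end{equation}
For $\beta\ge k-1$, the first equality is replaced by $m(L/n)^{k-1}\ge L$.

\begin{theorem}\label{thm:alg}
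There is a polynomial-time cycle finder with $\tilde O(S^*)$ bits that finds a cycle of length $\tilde O(L)$ with probability $1-o(1)$. It gives a linear tester with advantage $1/2-o(1)$ whenever $\eta\le 1/(L\operatorname{polylog}n)$.
\end{theorem}

\begin{theorem}\label{thm:all}
For every $\eta\in[0,1/2]$, every tester with advantage at least $1/100$ uses $\Omega(\max\{L,\ n/m^{1/k}\})$ bits.
\end{theorem}

\begin{theorem}\label{thm:lin}
Let $\beta<k/2$ and $S\le S^*/\log^{21}n$. Every cycle finder with $S$ bits succeeds with probability $o(1)$. For every $\eta$, every linear tester with $S$ bits has advantage $o(1)$.
\end{theorem}

By Theorem~\ref{thm:all}, no test with memory $n^\delta$ can cross the line $\beta=\delta+(k-1)(1-\delta)$ of \cite{Ban}. By Theorem~\ref{thm:lin}, a cycle attack on this line, with $\delta>1/2$, must remember polynomially more than the cycle length $n^\delta$.

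For unrestricted testers we do not obtain the exact exponent. Theorems~\ref{thm:alg} and~\ref{thm:all} differ, up to logarithms, by the factor $\min\{L,n/L\}^{1/k}\le n^{1/(2k)}$. They match when $\beta\ge k-1$.

\paragraph{Earlier Work.}
The closest result is by Garg, Kothari and Raz \cite{GKR}. They show that a tester with memory $n^{\mu}$ needs $n^{\Omega((1-\mu)k)}$ samples. Their exponent tends to $0$ as $\mu\to1$, and so does that of the bound $m=\Omega((n/S)^k)$, which is a routine consequence of hypercontractivity. The new term in Theorem~\ref{thm:all} is $L$. It is polynomially larger than $n/m^{1/k}$ for every $\beta<k/2$.

Linear memory bounds are known for streaming constraint satisfaction with $O(n)$ constraints \cite{KK,CGSVV,STV}. The memory bounds for learning from sparse rows in \cite{GRT} concern growing $k$. In proving Theorem~\ref{thm:all} we borrow the idea of tracking Fourier levels along the stream from \cite{KK}, and the truncation of exceptional states from \cite{GRT}.

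The algorithm in Theorem~\ref{thm:alg} adapts the staged tree of large-prime relations from index calculus \cite{GTTD,Diem}. In particular, the storage $q^{1-1/g+1/g^2}$ in \cite{Diem} is $S^*$ with $n=q$, $k=g$ and $\delta=1-1/g$. Our main contributions are the two lower bounds.

\paragraph{The Attack in One Pass: Eliminations.}
An \emph{elimination of width $S$} is a sequence of subspaces $C_0=\{0\},C_1,\dots,C_m$ of $\F^n$, where $C_t$ is a function of $a_1,\dots,a_t$ and
\[
C_t\subseteq C_{t-1}+\langle a_t\rangle,\qquad \dim C_t\le S.
\]
It \emph{succeeds} if $a_t\in C_{t-1}$ for some $t$. Both parts of Theorem~\ref{thm:lin} reduce to this object.

\begin{lemma}\label{lem:red}
(a) A linear tester with $S$ bits and advantage $\gamma$ gives an elimination of width $S$ with success probability at least $\gamma$.

(b) Let $\beta<k/2$ and $S\ge k\log n$. A cycle finder with $S$ bits and success probability $\gamma$ gives an elimination of width $8S$ with success probability at least $\gamma-o(1)$.
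\end{lemma}

\begin{proof}
(a) Write $M_t=B_t(y_1,\dots,y_t)^T$. Let $A_t$ be the matrix of the first $t$ rows, and let $C_t$ be the row space of $B_tA_t$. Suppose this elimination does not succeed. By induction on $t$, the map $b\mapsto bA_t$ is then injective on the row space of $B_t$. So $B_mA_m$ and $B_m$ have the same rank, and hence the same image. Given the rows, $M_m$ is uniform on this image under both hypotheses.

(b) With probability $1-o(1)$ all rows are distinct. So we may regard the output as a nonempty set of weight-$k$ vectors with sum zero, which is correct if all of them occur in the stream. Put $\tau=1/\log n$ and
\[
F_t=\big\{a:\ \Pr[a\in\{a_1,\dots,a_t\}\mid M_t]\ge\tau\big\}.
\]
Suppose a state has $|F_t|\ge8S$, and fix $8S$ members of $F_t$. Given this state, at least $j=\lceil4\tau S\rceil$ of them occur with probability at least $\tau/2$. Unconditionally, this has probability at most $\binom{8S}{j}\big(m/\binom nk\big)^j\le n^{-j}\le e^{-4S}$. So the state has probability at most $2e^{-4S}/\tau$. Summing over states and times, all $F_t$ have size below $8S$ with probability $1-o(1)$.

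Set $R_0=\emptyset$ and $R_t=(R_{t-1}\cup\{a_t\})\cap F_t$, or $R_t=\emptyset$ if $F_t$ is too large. Let $C_t$ be the span of $R_t$.

The $\sigma$-fields $\mathcal G_t=\sigma(M_t,a_{t+1},\dots,a_m)$ decrease in $t$, and each determines the output. Let $g_t=\Pr[\text{correct}\mid\mathcal G_t]$. Splitting according to the largest $t$ with $g_t<\tau$ gives
\[
\Pr[\text{correct and }\min\nolimits_t g_t<\tau]\le\tau.
\]
The future rows are independent of the past. So if an output vector is neither in $F_t$ nor among $a_{t+1},\dots,a_m$, then $g_t<\tau$. Hence, with probability at least $\gamma-o(1)$, the output is correct and each of its rows stays in $R_t$ from its arrival on. The last of them to arrive then lies in $C_{t-1}$.
\end{proof}

\begin{openproblem}
For $\beta<k/2$, does every one-pass tester need $\tilde\Omega(S^*)$ bits?
\end{openproblem}

\section{The Algorithm}

Algorithm III waits for rows that lie inside a fixed set of variables. It needs as many such rows as the set has variables. We instead grow a set of about $S^*$ variables that are all determined by about $L$ of them, so that about $L$ rows inside the set are enough.

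\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $w_0=\lceil L\log^2n\rceil$, $w_*=\lceil S^*\log^2n\rceil$ and $w_{j+1}=\min\{2w_j^2/w_0,\,w_*\}$. Then $w_J=w_*$ for some $J=O(\log\log n)$. Split the stream into $J+1$ equal phases. Let the layer $V_0$ be any $w_0$ variables.

In phase $j<J$, store a row if it has $k-1$ variables in $V_j$ and its other variable is not yet in any layer. Put that variable into $V_{j+1}$, and stop when $|V_{j+1}|=w_{j+1}$. The layers cover $o(n)$ variables, so each row qualifies with conditional probability $\Omega((w_j/n)^{k-1})$. By \eqref{eq:scales},
\[
\frac m{J+1}\Big(\frac{w_j}n\Big)^{k-1}\ge\frac{w_j^2}{(J+1)L}=\omega(w_{j+1}).
\]
In the last phase, store $w_0+1$ rows contained in $V_J$. The expected number available is $\Omega(L\log^{2k}n/(J+1))=\omega(w_0)$. By Chernoff's bound, all phases finish with probability $1-o(1)$.

Take a row from the last phase. Cancel each of its variables with the row that introduced that variable, and continue down the layers. The result is a vector supported on $V_0$ that is a sum of at most $k^{J+1}=\operatorname{polylog}n$ stored rows. These $w_0+1$ vectors are linearly dependent. A dependency gives a cycle of length $\tilde O(L)$, which is nonempty because each row from the last phase is used in only one vector.

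Wiedemann's algorithm \cite{Wie} finds, with high probability, a nonzero kernel vector of a singular $N\times N$ matrix over $\F$ with $\tilde O(N)$ nonzero entries, in polynomial time and $\tilde O(N)$ space. So $\tilde O(S^*)$ bits suffice in total. The sum of the labels on the cycle is uniform under $\mathsf H_0$, and is zero with probability $1-\tilde O(\eta L)$ under $\mathsf H_1$.
\end{proof}

\section{A Lower Bound for All Testers}

We expand the second moment of the likelihood ratio backwards in time. A full expansion would count all cycles and would be huge. We stop just before the length at which cycles appear, and use the memory bound to control the remainder.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Expectations are under $\mathsf H_0$. Write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$, and let $\hat f(\alpha)$ be the average of $f\chi_\alpha$ over $x\in\F^n$. The \emph{view} at time $t$ is $\omega_t=(a_1,\dots,a_t,M_t)$.

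\emph{Truncation.} We define nonnegative functions $f_t$ of $x$, depending on $\omega_t$. Let $f_0=1$ and
\[
g_t=\E\big[f_{t-1}\cdot\big(1+(1-2\eta)(-1)^{y_t}\chi_{a_t}\big)\ \big|\ \omega_t\big].
\]
Call $\omega_t$ \emph{heavy} if $\hat g_t(0)>3$, and \emph{rare} if $\Pr_{\mathsf H_0}[M_t\mid a_1,\dots,a_t]<2^{-S}m^{-2}$. Set $f_t=0$ on heavy or rare views, and $f_t=g_t$ otherwise.

By induction, $f_t(x)\Pr_{\mathsf H_0}[\omega_t]$ is the probability, given the secret $x$, of reaching $\omega_t$ without meeting a heavy or rare view. Therefore $f_t\le e^{S'}$, where $S'=S+2\log m$. Also $\hat f_t(0)\le3$. For every $\epsilon\in(0,1]$, the hypercontractive inequality \cite{OD} gives
\begin{equation}\label{eq:cap}
\sum_\alpha\epsilon^{|\alpha|}\hat f_t(\alpha)^2\le\|f_t\|_{1+\epsilon}^2\le9e^{2\epsilon S'}.
\end{equation}
By Jensen's inequality, and because $y_t$ is a fresh uniform bit,
\begin{equation}\label{eq:flow}
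\E\hat f_t(\alpha)^2\le\E\hat g_t(\alpha)^2\le\E\hat f_{t-1}(\alpha)^2+\E\hat f_{t-1}(\alpha+a_t)^2.
\end{equation}
Let $b_d(t)$ be the average of $\E\hat f_t(\alpha)^2$ over all $\alpha$ of weight $d$, and let $\Gamma=\sum_{t<m}b_k(t)$.

\emph{The advantage is at most $\sqrt{\Gamma+6/m}$.} Let $q_1=\sum_t\E[\hat g_t(0)1_{\rm heavy}]$. Let $q_2$ be the same sum over rare views that are not heavy, so that $q_2\le3/m$. Put $z=\hat f_m(0)$. Then $\E z=1-q_1-q_2$. By \eqref{eq:flow}, and since $\hat g_t(0)^2\ge3\hat g_t(0)$ on heavy views, $\E z^2\le1+\Gamma-3q_1$. Hence $\E(z-1)^2\le\Gamma+6/m$. The true likelihood ratio of $\omega_m$ is at least $z$, so the advantage is at most $\E(1-z)_+\le\sqrt{\Gamma+6/m}$.

Taking $\epsilon=1/S'$ in \eqref{eq:cap} gives $\Gamma=O(m(S'/n)^k)$. This proves the bound $\Omega(n/m^{1/k})$, which is the larger one when $\beta\ge k/2$.

\emph{Expansion.} Now let $\beta<k/2$, so that $\ell=L^2/n\to\infty$. Let $Z_j$ be the sum of $j$ independent rows, and let $P$ be the transition matrix of the weight $|Z_j|$. Averaging and summing \eqref{eq:flow} gives, entrywise,
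\[
b(t)\le b(0)+\sum_{t'<t}Pb(t'),\qquad b_d(0)=1_{d=0}.
\]
Substitute this $J-1$ times into $\Gamma=\sum_{t<m}(Pb(t))_0$. We get
\begin{equation}\label{eq:unroll}
\Gamma\le\sum_{j=1}^{J-1}\binom mj\Pr[Z_j=0]+\binom mJ\sum_{d\le kJ}\Pr[|Z_J|=d]\,\max_tb_d(t).
\end{equation}
If $|Z_j|=d$, then at least $(kj-d)/2$ of the $kj$ variable occurrences repeat an earlier variable. So, whenever $2kj\le n$,
\[
\Pr[|Z_j|=d]\le2^{kj}(2kj/n)^{(kj-d)/2}.
\]
Since $m=n^{k/2}/\ell^{k/2-1}$, the $j$th term of the first sum in \eqref{eq:unroll} is at most
\[
u_j:=\binom mj2^{kj}(2kj/n)^{kj/2}\le\big(C(j/\ell)^{k/2-1}\big)^j,\qquad C=C(k).
\]
Take $J=\lfloor c\ell\rfloor$, with $c>0$ so small that $2kJ\le n$ and $u_j\le e^{-2j}$ for $j\le J$. Each fixed $u_j$ tends to $0$, so the first sum is $o(1)$.

For the second sum, take $\epsilon=\sqrt{2kJ/n}$. For $d\le kJ$ we have $\binom nd\ge\epsilon^{-2d}$, so \eqref{eq:cap} gives $b_d(t)\le9e^{2\epsilon S'}\epsilon^d$. Also $\Pr[|Z_J|=d]\le2^{kJ}\epsilon^{kJ-d}$. The second sum is therefore at most
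\[
9(kJ+1)e^{2\epsilon S'}u_J\le9(kJ+1)e^{2\epsilon S'-2J}.
\]
This is $o(1)$ when $S'\le J/(2\epsilon)$, and $J/(2\epsilon)=\Theta(\sqrt{n\ell})=\Theta(L)$.
\end{proof}

\section{A Tight Lower Bound for Eliminations}

For $\beta<k/2$ we have $L>\sqrt n$, and so $S^*\le L^{1+1/k}$. Thus Theorem~\ref{thm:lin} follows from Lemma~\ref{lem:red} and the next statement. Put $\kappa=k-2$ and $K=\lceil\log^2n\rceil$.

\begin{proposition}\label{prop}
Let $\beta<k-1$ and $S=\lfloor\min\{S^*,L^{1+1/\kappa}\}/K^{10}\rfloor$. Every elimination of width $S$ succeeds with probability $o(1)$.
\end{proposition}

For $W\subseteq[n]$, let $\F^W$ be the space of vectors supported on $W$. The \emph{rank} of $W$ at time $t$ is
\[
\rk_t(W)=|W|-\dim(C_t\cap\F^W).
\]
This is the rank of the unit vectors $e_v$, $v\in W$, modulo $C_t$, so it is submodular in $W$. At step $t$ it drops by at most one, and it drops only if $a_t\in C_{t-1}+\F^W$.

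Let $\mathcal P(d)$ be the event that, at all times, every set of rank at most $2d$ has fewer than $Kd$ variables. We first prove $\mathcal P(d_0)$ for $d_0=\lfloor L/K^5\rfloor$, and then descend to smaller $d$. By \eqref{eq:scales} and the choice of $S$,
\begin{equation}\label{eq:par}
5d_0\le S=O(d_0^{1+1/\kappa}),\qquad m(S/n)^k=o(d_0),\qquad(S/L)^\kappa=o(d_0),\qquad KmS^{k-1}=o(n^k).
\end{equation}

\begin{fact}\label{fact}
Fix a time $t$, a set $W$ with $\rk_t(W)\le S$, and an integer $D\ge1$. Suppose that every set of rank at most $\rk_t(W)+D$ has at most $w$ variables. Then $U=C_t+\F^W$ contains at most $w^j+(2jS)^{j-1}w/D$ vectors of weight $j$.
\end{fact}

\begin{proof}
Group the variables into classes by the value of $e_v$ modulo $U$. Let $H$ be the union of the zero class and the $D$ largest other classes. Its rank is at most $\rk_t(W)+D$. So $|H|\le w$, and every class outside $H$ has size at most $w/D$.

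The weight-$j$ vectors of $U$ are spanned by at most $\dim U\le2S$ of them, so together they cover at most $2jS$ variables. At most $w^j$ of these vectors lie inside $H$. Any other one has a variable outside $H$, and the class of that variable is determined by the remaining $j-1$ variables.
\end{proof}

\paragraph{The Core.}
The space $C_t$ may involve all $n$ variables, so we isolate its dense part, as in the density-restoring arguments of \cite{GLMWZ}. Let $Q_t$ be a largest maximizer of $\frac k{k+1}|Q|-\rk_t(Q)$. Since $\rk_t(Q)\ge|Q|-S$, we have $|Q_t|\le(k+1)S$. By submodularity and maximality,
\begin{equation}\label{eq:core}
\rk_t(W\cup X)-\rk_t(W)>\tfrac k{k+1}|X|\qquad\text{for }W\subseteq Q_t\text{ and }\emptyset\ne X\subseteq[n]\setminus Q_t.
\end{equation}
If $|X|\le k+1$, the left side must equal $|X|$. Consequently,
\begin{equation}\label{eq:inside}
\text{every vector of weight at most $k+1$ in $C_t+\F^{Q_t}$ is supported on $Q_t$.}
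\end{equation}
Call $a_t$ \emph{closing} if $a_t\subseteq Q_{t-1}$, and let $N_t$ count the closing rows up to time $t$. By \eqref{eq:par} and Markov's inequality, $N_m\le d_0$ with probability $1-o(1)$. Say that $a_t$ \emph{extends} $W$ if it has exactly one variable $v$ outside $Q_{t-1}$ and $a_t+e_v\in C_{t-1}+\F^W$.

\paragraph{Large Sets Lose Rank Slowly.}
Closing rows are rare. But an algorithm can also replace its whole core polynomially many times, each time keeping the new variables it likes best. The next lemma shows that this gains little.

\begin{lemma}\label{lem:top}
$\mathcal P(d_0)$ holds with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Put $\sigma=d_0/m$. The \emph{slack} of $W$ at time $t$ is $5d_0-\rk_t(W)-N_t-\sigma t$. Let
\[
w(\xi)=\max\{Kd_0/2,\ S\xi^{-1/\kappa}\}.
\]
Call a time \emph{good} if every set with slack $\xi\ge1$ has at most $w(\xi)$ variables. Time $0$ is good. If $N_m\le d_0$, then sets of rank at most $2d_0$ always have slack at least $d_0$, and $w(d_0)<Kd_0$ by \eqref{eq:par}. So it suffices to show that all times are good with probability $1-o(1)$.

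\emph{Step 1: extensions are rare.} Suppose time $i-1$ is good and $W$ has slack at least $\xi\ge1$ at that time. We claim that
\begin{equation}\label{eq:ext}
\Pr[a_i\text{ extends }W\mid a_1,\dots,a_{i-1}]\le C\,(w(\xi)/n)^{k-1},\qquad C=C(k).
\end{equation}
It is enough to show that there are $O(w(\xi)^{k-1})$ possibilities for $a_i+e_v$. If $\xi<4$, this follows from $|Q_{i-1}|\le(k+1)S$. Otherwise, apply Fact~\ref{fact} with $D=\lfloor\xi/2\rfloor$ and size bound $w(\xi/2)\le2w(\xi)$, and use $S^\kappa/\xi\le w(\xi)^\kappa$.

For $i\le t$, let $p_i$ be the right side of \eqref{eq:ext} with $\xi+\sigma(t-i+1)$ in place of $\xi$. Comparing with an integral, and using \eqref{eq:scales} and \eqref{eq:par},
\begin{equation}\label{eq:sum}
\begin{split}
\sum_{i\le t}p_i&\le Cm\Big(\frac{Kd_0}n\Big)^{k-1}+\frac{C\kappa}{\sigma}\Big(\frac Sn\Big)^{k-1}\xi^{-1/\kappa}\\
&=C\Big(\frac{Kd_0}L\Big)^{\kappa}Kd_0+\frac{C\kappa\,(S/L)^\kappa}{d_0}\,S\xi^{-1/\kappa}=o(w(\xi)),
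\end{split}
\end{equation}
uniformly in $t$ and $\xi\ge1$.

\emph{Step 2: a violating set is built mostly by extensions.} Let $t$ be the first bad time. Let $W_t$ have slack $\xi\ge1$ and more than $w(\xi)$ variables. We construct $W_t\supseteq W_{t-1}\supseteq\dots\supseteq W_0$ and track $h_i=\rk_i(W_i)+N_i$.

If $\rk_{i-1}(W_i)\le\rk_i(W_i)$, set $W_{i-1}=W_i$. Otherwise $\rk_{i-1}(W_i)=\rk_i(W_i)+1$ and $a_i\in C_{i-1}+\F^{W_i}$. In that case set $W_{i-1}=W_i\cap Q_{i-1}$, and write $X=W_i\setminus W_{i-1}$ and $U=C_{i-1}+\F^{W_{i-1}}$. There are three cases.
\begin{itemize}
\item $X=\emptyset$. Then $a_i\in U$, so $a_i$ is closing by \eqref{eq:inside}, and $h_{i-1}=h_i$.
\item $X=\{v\}$. Then $\rk_{i-1}(W_{i-1})=\rk_i(W_i)$ by \eqref{eq:core}. If $a_i\in U$, the row is closing and $h_{i-1}=h_i-1$. Otherwise $a_i+e_v\in U$, and by \eqref{eq:inside} the row extends $W_{i-1}$ with new variable $v$. Call this an \emph{extension step}.
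\item $|X|\ge2$. Then \eqref{eq:core} gives $h_i-h_{i-1}>\frac34|X|-1\ge|X|/4$.
\end{itemize}
So $h_i$ is nondecreasing, with $h_0=|W_0|$ and $h_t\le5d_0$. Hence at most $20d_0$ variables of $W_t$ enter other than by extension steps. There are therefore at least $j=\lceil w(\xi)/2\rceil$ extension steps. Moreover, $W_{i-1}$ has slack at least $\xi+\sigma(t-i+1)$ at time $i-1$.

\emph{Step 3: union bound.} Fix $t$, $\xi$, and the at most $20d_0$ exceptional variables with their entry times. There are $e^{O(d_0\log n)}$ choices, because $\xi+\sigma t$ is an integer in $[1,5d_0]$. Also fix the set $I$ of the first $j$ extension times.

These data let us rebuild the sets $W_i$ online, up to time $\max I$. We add each exceptional variable at its entry time, and at each $i\in I$ we add $a_i\setminus Q_{i-1}$. So \eqref{eq:ext} applies at each $i\in I$, and the data describe a chain as in Step 2 with probability at most $\prod_{i\in I}p_i$. By \eqref{eq:sum}, the sum over $I$ is at most
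\[
\frac{(\sum_ip_i)^j}{j!}\le e^{-j}\le e^{-Kd_0/4}.
\]
This outweighs the $e^{O(d_0\log n)}$ other choices.
\end{proof}

\paragraph{Descent to Small Sets.}
It remains to pass from $d_0$ to a scale at which a fresh row is unlikely ever to lie in $C_{t-1}$.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $d\le d_0$ and $|W|\le d$. Suppose the condition in $\mathcal P(d)$ holds at time $t-1$. By Fact~\ref{fact} with $D=d$ and $w=Kd$, the conditional probability that $a_t\in C_{t-1}+\F^W$ is at most
\[
\pi(d)=O\big(((Kd)^k+KS^{k-1})/n^k\big).
\]
By \eqref{eq:scales} we have $m(Kd/n)^k=K^k(d/L)^\kappa d^2/n\le K^{-2}d^2/n$. Together with \eqref{eq:par}, this gives
\begin{equation}\label{eq:pi}
m\,\pi(d)=o(1+d^2/n)\qquad\text{uniformly in }d\le d_0.
\end{equation}

Now let $\sqrt n\le d\le d_0$ and $d'=\lceil d/K\rceil$. Suppose $\mathcal P(d)$ holds and $\mathcal P(d')$ fails. Then some set of exactly $d$ variables reaches rank at most $2d'$. Its rank must have dropped at $j=d-2d'\ge(1-3/K)d$ or more different times. By \eqref{eq:pi}, the probability of this is at most
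\[
\binom nd\binom mj\pi(d)^j\le\Big(\frac{en}d\Big)^d\Big(o(1)\cdot\frac dn\Big)^j\le(en)^{3d/K}\,o(1)^j\le2^{-d}.
\]
Start from Lemma~\ref{lem:top} and repeat this step $O(\log n)$ times. With probability $1-o(1)$ we obtain $\mathcal P(d)$ for a fixed $d\le\min\{d_0,\sqrt n\}$. Taking $W=\emptyset$, the success probability is at most $o(1)+m\pi(d)=o(1)$.
\end{proof}

\section{Some Remarks}

\paragraph{Constant Noise.}
If time is unlimited, the memory exponent of Theorem~\ref{thm:alg} is achievable at any constant noise rate $\eta<1/2$. Fix a small $\epsilon>0$. Run the algorithm with $w_0=Ln^\epsilon$, $w_*=S^*n^\epsilon$ and $w_{j+1}=\min\{w_jn^{\epsilon/2},w_*\}$, so that $J=O(1/\epsilon)$. Store $w_0\log n$ rows in the last phase.

For $v\in V_j$, consider the total noise in the rows that express $v$ in terms of $V_0$. Let $\gamma_j$ be the average of $(-1)^{\text{noise}}$ over $V_j$. The stored rows meet $V_j$ in independent uniform subsets. So with high probability $\gamma_{j+1}=(1-2\eta)\gamma_j^{k-1}+o(1)$, and under $\mathsf H_1$ the secret satisfies a $1/2+\Omega(1)$ fraction of the derived equations on $V_0$. Under $\mathsf H_0$ none of the $2^{w_0}$ assignments does, by Hoeffding's inequality. Exhaustive search then decides with $\tilde O(S^*n^\epsilon)$ bits.

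\paragraph{Other Parameter Regimes.}
For $\eta=0$ and every $\beta\in(1,k)$, the memory needed by linear testers is
\[
\tilde\Theta\Big(\max\big\{n/m^{1/k},\ \min\{S^*,L^{1+1/\kappa}\}\big\}\Big).
\]
The lower bound follows from Theorem~\ref{thm:all} and Proposition~\ref{prop}. For the upper bound, Theorem~\ref{thm:alg} leaves only the case $L^{1+1/\kappa}<S^*$.

In that case, use half of the stream to grow a layer of $w=\max\{n/m^{1/k},L^{1+1/\kappa}\}\log^5n$ variables. Each of them equals a known linear form on $V_0$ plus one stored bit. Then run $w_0$ rounds of $m/(4w_0)$ rows. A round offers $\Omega(w(w/L)^\kappa/w_0)=\omega(w)$ rows with $k-1$ variables in the current layer. In round $i$, collect $2w$ new variables and keep $w$ whose forms agree in coordinate $i$. Coordinates that were constant across the layer stay constant. So in the end all forms are equal. Any two further rows inside the layer give a cycle, and the last quarter of the stream contains two such rows with high probability.

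\paragraph{Goldreich's Generator.}
Theorem~\ref{thm:all} extends to the setting of \cite{GKR}. There the label is a fixed predicate $\Phi:\F^h\to\{\pm1\}$ of a random tuple $T$ of $h$ distinct variables. Suppose $\Phi$ has no Fourier coefficient of degree below $k$. By Cauchy--Schwarz and Parseval, the last term of \eqref{eq:flow} can be replaced by
\[
\sum_{I\subseteq[h],\ |I|\ge k}\E\hat f_{t-1}(\alpha+T_I)^2.
\]
Each step of the expansion now has at most $2^h$ types, and each type contributes between $k$ and $h$ variable occurrences. With $\epsilon=\sqrt{2hJ/n}$, the same estimates hold with constants depending on $h$. So memory $n^\mu$, for $0<\mu<1$, cannot break the generator with $o(n^{\mu+(k-1)(1-\mu)})$ outputs.

\paragraph{More Passes.}
Both lower bounds use that each row is independent of the current state. With free rows, a second pass makes one bit of memory sufficient when $\eta=0$: choose a cycle after the first pass and add up its labels in the second. A multi-pass lower bound must therefore charge for remembering rows.

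\begin{openproblem}
For $\beta<k/2$, can a cycle be found with $n^{o(1)}$ passes and $S^*/n^{\Omega(1)}$ bits?
\end{openproblem}

\end{document}
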